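# Deciding Integer Arrays Encoded as Sets: Three Maximal Fragments and Petri Net Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristiá and Rossi specify arrays as finite sets of pairs, using cardinality, linear arithmetic and restricted universal quantifiers. We determine which of these quantifiers can be combined with cardinality. We consider sets of integer pairs and quantification domains that contain no quantified variable. We classify quantifiers by their nesting depth and by the comparisons they make between different pairs. Among the resulting fragments, exactly three are maximal decidable ones. All three admit depth three when different pairs are compared only by equality of indexes or equality of values. At depth two each admits one more comparison: order on indexes, order on values, or equality between an index and a value. Each of the three is Ackermann-complete and defines the same sets of numbers as Petri nets do. Each expresses domain, range and overriding. We also show that the basic array predicates can be decided with sortedness or with injectivity, but not with both.

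## 1 INTRODUCTION

Take an integer array to be a finite set of pairs (index, value). The language $\mathcal L_{\mathsf{QA}}$ of Cristiá and Rossi [7] describes such sets with Boolean operations, cardinality, linear arithmetic and restricted universal quantifiers (RUQ). Three of its predicates can be written as follows.

$$\begin{aligned}
\mathit{pfun}(A)&\iff \forall (x,y),(u,v)\in A:\ x=u\Rightarrow y=v\\
\mathit{ipfun}(A)&\iff \forall (x,y),(u,v)\in A:\ x=u\Leftrightarrow y=v\\
\mathit{sorted}(A)&\iff \forall (x,y),(u,v)\in A:\ x\le u\Rightarrow y\le v
\end{aligned}$$

An array of length $n$ is a function with $n$ pairs whose indexes lie in $[1,n]$. Suppose a program keeps the first occurrence of each value of an array $A$. Its result $N$ satisfies

$$N\subseteq A\ \land\ \operatorname{ran}N=\operatorname{ran}A\ \land\ \big(\forall (x,y)\in N,(u,v)\in A:\ y=v\Rightarrow x\le u\big).\tag{1}$$

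These formulas differ in how they compare two pairs. The first two use only equality, (1) also orders the indexes, and $\mathit{sorted}$ orders both components. No such distinction is made in [7], which proposes a decision procedure for the whole language. That procedure cannot be correct (Remark 2). The difficulty is that cardinality gives universal formulas existential force: $n$ distinct integers in an interval of length $n$ must fill it.

We therefore ask *which comparisons between quantified pairs can be combined with cardinality, and at which nesting depth*. Equality of two indexes, equality of two values and comparisons involving only one quantified pair are always allowed. The answer is that we can afford a third quantifier and, in RUQ of depth two, exactly one of three further comparisons. The resulting fragments can describe runs of Petri nets, so no primitive recursive bound on the size of solutions exists. We decide them by a reduction to Petri net reachability.

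*Contributions of the paper.* All the results concern the integer part of $\mathcal L_{\mathsf{QA}}$ defined in Section 2.

1. We give a decision procedure for three fragments, in which the cardinalities of arbitrary binary relations may occur in linear constraints (Theorem 5.2).
2. We classify every fragment defined by depth and comparisons. Each is NEXPTIME-complete, Ackermann-complete or undecidable, and our three are the maximal decidable ones (Theorem 6.3).
3. We show that domain, range and overriding are definable in all three (Lemma 3.1). We also determine which combinations of $\mathit{pfun}$, $\mathit{ipfun}$ and $\mathit{sorted}$ are decidable when the remaining RUQ have depth one and only compare components with free terms (Theorem 7.1).

*Structure of the paper.* Section 2 defines the fragments and Section 3 shows what they can express. Section 4 describes the solver, and Section 5 proves it correct and analyzes complexity. Section 6 proves maximality. Section 7 applies the results to the array predicates of [7]. Related work is discussed in Section 8, and Section 9 concludes.

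## 2 THE LANGUAGE $\mathcal L$ AND ITS FRAGMENTS

### 2.1 Syntax

Integer terms are linear, with constants written in binary. Set terms are variables, $\emptyset$, extensional sets $\{(s,t)\sqcup E\}$ and intervals $[s,t]$, where $s,t$ are integer terms.

**Definition 2.1 (Formulas).** A *constraint* is a comparison of integer terms or an atom built from $=$, $\neq$, $\in$, $\notin$, $\mathit{un}$, $\parallel$ or $\mathit{size}$. A *RUQ of depth $d$* has the form

$$\forall (x_1,y_1)\in E_1,\dots,(x_d,y_d)\in E_d:\ \phi .$$

No quantified variable occurs in the set terms $E_i$. The body $\phi$ is a Boolean combination of atoms $s=t$ and $s<t$. Each side of such an atom is a quantified variable or a *parameter*, that is, an integer term without quantified variables. The formulas of $\mathcal L$ are built from constraints and RUQ with $\land$ and $\lor$.

An atom of $\phi$ is *local* if its quantified variables come from at most one pair. Local atoms and the equalities $x_i=x_j$ and $y_i=y_j$ are always allowed. Every other atom uses one of four *features*, where $i\ne j$.

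| Feature | Atoms | Meaning |
|---|---|---|
| $\mathsf I$ | $x_i<x_j$ | order on indexes |
| $\mathsf V$ | $y_i<y_j$ | order on values |
| $\mathsf X$ | $x_i=y_j$ | equality of an index and a value |
| $\mathsf O$ | $x_i<y_j$, $\ y_j<x_i$ | order between an index and a value |

**Definition 2.2 (Fragments).** A *kind* is a pair $(d,\mathcal F)$, where $d\ge1$ and $\mathcal F$ is a set of features. A RUQ has this kind if its depth is at most $d$ and it uses only features in $\mathcal F$. For a set $\mathcal K$ of kinds, $\mathcal L[\mathcal K]$ consists of the formulas in which every RUQ has some kind in $\mathcal K$. We put

$$\mathcal L_0=\mathcal L[(2,\emptyset)],\qquad \mathcal L_f=\mathcal L[(2,\{f\}),(3,\emptyset)]\quad\text{for } f\in\{\mathsf I,\mathsf V,\mathsf X\}.$$

### 2.2 Semantics

Set variables range over the finite subsets of $\mathbb Z^2$. We also call a pair $(x,y)$ the *cell* in *row* $x$ and *column* $y$. As an element of a set, an integer $p$ is identified with $(p,p)$. Thus $[k,m]$ is also the identity function on that interval.

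The term $\{e\sqcup E\}$ denotes $\{e\}\cup E$. The constraints $\mathit{un}(E,F,G)$, $E\parallel F$ and $\mathit{size}(E,k)$ mean $G=E\cup F$, $E\cap F=\emptyset$ and $|E|=k$.

Formulas are *equivalent* if they have the same solutions once fresh variables are forgotten. The *spectrum* of a formula, with respect to chosen integer variables $k_1,\dots,k_r$, is the set of tuples in $\mathbb N^r$ that extend to a solution. Exchanging the components of all pairs, which we call *transposition*, preserves spectra. It exchanges $\mathsf I$ with $\mathsf V$ and fixes the other features.

A formula is in *normal form* if its set terms are variables and its only set constraints are $\mathit{un}$ and $\mathit{size}$. An equivalent normal form is obtained in polynomial time, adding only RUQ of depth one:

- The empty set, singletons and intervals are determined by their size and a RUQ of depth one. Extensional sets are unions.
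- Equality, inclusion and membership are instances of $\mathit{un}$.
- $E\parallel F$ is $|E\cup F|=|E|+|F|$, which also gives $\notin$.
- $E\ne F$ is $2|E\cup F|>|E|+|F|$.

**Remark 1 (Relation with $\mathcal L_{\mathsf{QA}}$).** The language $\mathcal L$ omits ur-elements, nested sets, sets mixing integers with pairs, and domains that depend on quantified variables. Our decidability results do not cover these. Our lower bounds do apply to $\mathcal L_{\mathsf{QA}}$. There, each set variable can be restricted to pairs whose components lie between two fresh integer bounds, just as [7] restricts the indexes of an array.

## 3 EXPRESSING RELATIONAL OPERATORS IN $\mathcal L_0$

For a Boolean combination $\psi$ of local atoms, let $R[\psi]=\{(x,y)\in R\mid\psi\}$. Let $\operatorname{dom}_kR$ and $\operatorname{ran}_kR$ be the sets of rows and of columns that contain at least $k$ cells of $R$. As usual, $X\lhd R$ and $R\rhd X$ keep the cells of $R$ whose row, respectively column, is in $X$.

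**Lemma 3.1.** *The following operations are definable in $\mathcal L_0$ with fresh variables: $\cup$, $\cap$, $\setminus$, $R[\psi]$, $\operatorname{dom}$, $\operatorname{ran}$, $\lhd$, $\rhd$, and $\operatorname{dom}_k$, $\operatorname{ran}_k$ for each fixed $k$.*

*Proof.* The equality $G=E\setminus F$ is $G\subseteq E\land G\parallel F\land E\subseteq G\cup F$, and intersection follows. The equality $S=R[\psi]$ is

$$\mathit{un}(S,N,R)\land(\forall(x,y)\in S:\psi)\land(\forall(x,y)\in N:\lnot\psi).$$

The equality $X=\operatorname{dom}R$ is

$$\begin{aligned}
&X\subseteq[k,m]\land(\forall(x,y)\in R:k\le x\le m)\land(\forall(x,y)\in R,(u,v)\in[k,m]\setminus X:x\ne u)\\
&\land\ N\subseteq R\land\mathit{pfun}(N)\land|N|=|X| .
\end{aligned}$$

The first line gives $\operatorname{dom}R\subseteq X$ and the second gives $|\operatorname{dom}R|\ge|X|$. Conversely, if $X=\operatorname{dom}R$, take $[k,m]$ large enough and let $N$ contain one cell from each nonempty row of $R$.

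Next, $S=X\lhd R$ is $S\subseteq R\land\operatorname{dom}S\subseteq X\land\operatorname{dom}(R\setminus S)\parallel X$. Finally, $\operatorname{dom}_1=\operatorname{dom}$, and $X=\operatorname{dom}_{k+1}R$ is

$$N\subseteq R\land\mathit{pfun}(N)\land\operatorname{dom}N=\operatorname{dom}R\land X=\operatorname{dom}_k(R\setminus N).$$

The remaining operations are obtained by transposition. ∎

These operations are total. We can therefore use them freely as terms, naming each subterm by a fresh variable and conjoining its definition. In particular, $\mathcal L_0$ has overriding:

$$R\oplus S=(R\setminus(\operatorname{dom}S\lhd R))\cup S.$$

Both domain and overriding are left out of [7, §3] because they were expected to compromise decidability.

**Example 3.2.** Formula (1) belongs to $\mathcal L_{\mathsf I}$. The fragment $\mathcal L_{\mathsf V}$ can say that $A$ lies pointwise below $B$:

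$$\forall(x,y)\in A,(u,v)\in B:\ x=u\Rightarrow y<v.$$

In $\mathcal L_{\mathsf X}$ we can define the inverse $R'$ of an injective function $R$:

$$\operatorname{dom}R'=\operatorname{ran}R\ \land\ \big(\forall(x,y)\in R,(u,v)\in R':\ y=u\Rightarrow x=v\big).\tag{2}$$

Indeed, (2) makes $R'$ a subset of the function $R^{-1}$ with the same domain.

We will use two more predicates of $\mathcal L_0$:

$$\begin{aligned}
\mathit{bij}(R,X,Y)&\iff\mathit{ipfun}(R)\land\operatorname{dom}R=X\land\operatorname{ran}R=Y,\\
\mathit{match}(R,X,Y)&\iff\mathit{bij}(R,X,Y)\land(\forall(x,y)\in R:x<y).
\end{aligned}$$

**Lemma 3.3.** *If $f:[1,n-1]\to[1,n]$ is injective and $x<f(x)$ for all $x$, then $f(x)=x+1$ for all $x$.*

*Proof.* Use downward induction on $x$. The values $x+2,\dots,n$ are already taken by $x+1,\dots,n-1$. ∎

Hence $\mathit{match}(S,[1,n-1],[2,n])$ defines the successor relation on $[1,n]$. We abbreviate it as $\mathit{succ}(S,n)$.

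## 4 A SOLVER FOR $\mathcal L_{\mathsf I}$, $\mathcal L_{\mathsf V}$ AND $\mathcal L_{\mathsf X}$

A *counter machine* has finitely many states, including an initial state $q_0$ and a final state $q_f$, and finitely many counters over $\mathbb N$. A transition increments a counter, decrements a positive counter, tests a counter for zero, or does nothing. The *output* is the set of $\vec v\in\mathbb N^r$ such that $(q_f,\vec v,\vec 0)$ is reachable from $(q_0,\vec0)$. A *Petri set* is the output of a machine without zero tests.

We use two known facts. The outputs of counter machines are, effectively, the recursively enumerable (r.e.) sets [14]. Nonemptiness of a Petri set is the Petri net reachability problem, which is decidable and Ackermann-complete [8, 11, 12].

The solver has four steps.

1. If the input is in $\mathcal L_{\mathsf V}$, transpose it.
2. Rewrite the RUQ of depth three into $\mathcal L_0$ (Section 4.1).
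3. If the input is in $\mathcal L_{\mathsf X}$, remove feature $\mathsf X$ (Section 4.2).
4. All RUQ now have kind $(2,\{\mathsf I\})$. Build a machine without zero tests whose output is the spectrum, and test it for nonemptiness (Sections 4.3 and 4.4).

Steps 2 and 3 start in the same way. Take a RUQ whose non-local atoms are all equalities. Write the negation of its body as a disjunction of conjunctions of literals, each deciding every non-local equality that the kind allows. Move the local literals into the domains, using $R[\psi]$. The RUQ becomes a conjunction of *pattern constraints*

$$\forall e_1\in E_1,\dots,e_d\in E_d:\ \lnot\pi,\tag{3}$$

where $e_i=(x_i,y_i)$ and $\pi$ lists the chosen equalities and disequalities. Constraints with inconsistent $\pi$ are dropped.

### 4.1 Removing the third quantifier

**Lemma 4.1.** *Every RUQ of kind $(3,\emptyset)$ is equivalent to a formula of $\mathcal L_0$, computable in exponential time.*

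*Proof.* It suffices to rewrite (3) for $d=3$. Say that $e_i$ and $e_j$ *touch* if $\pi$ puts them in the same row or the same column. Up to renaming and transposition there are four cases.

*(a) $\pi$ implies $e_2=e_3$.* Replace these two quantifiers by one over $E_2\cap E_3$.

*(b) $e_3$ touches neither $e_1$ nor $e_2$.* We replace the quantifier over $E_3$ by a bounded number of representatives. For integer variables $p,q$, let $\rho(p,q)$ result from (3) by deleting the third quantifier and substituting $(p,q)$ for $e_3$. It has kind $(2,\emptyset)$. Put $\Theta_0(E)=\mathit{true}$ and

$$\Theta_{k+1}(E)\ =\ \Big(E=\emptyset\ \lor\ \big((p,q)\in E\land\rho(p,q)\land\Theta_k(E[x\ne p])\land\Theta_k(E[y\ne q])\big)\Big),\tag{4}$$

with fresh $p,q$ in each call. We claim that (3) is equivalent to $\Theta_5(E_3)$.

If (3) holds, we can choose any cell of $E$ in each call where $E\neq\emptyset$.

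Conversely, suppose that $\Theta_5(E_3)$ holds and that cells $e_i\in E_i$ satisfy $\pi$. We descend through the calls, keeping $e_3\in E$. In each call $E$ is nonempty, so $(p,q)\in E$ and $\rho(p,q)$ hold. Thus $(e_1,e_2,(p,q))$ does not satisfy $\pi$, which means that $(p,q)$ shares a row or a column with $e_1$ or $e_2$. Move to the call that deletes this line. The cell $e_3$ is not on it and survives. A deleted line is never met again, so five calls produce five different lines through $e_1$ or $e_2$. There are at most four.

If neither (a) nor (b) applies, the three cells are distinct and one of them, say $e_2$, touches both others.

*(c) All three cells are in one row.* By Hall's marriage theorem, a row contains distinct cells $e_i\in E_i$ iff, for every nonempty $J\subseteq\{1,2,3\}$, it contains at least $|J|$ cells of $\bigcup_{j\in J}E_j$. So (3) is equivalent to

$$\bigcap_{\emptyset\ne J\subseteq\{1,2,3\}}\operatorname{dom}_{|J|}\Big(\bigcup_{j\in J}E_j\Big)=\emptyset .$$

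*(d) $e_1$ is another cell in the row of $e_2$, and $e_3$ is another cell in its column.* These conditions imply the rest of $\pi$. The cells of $E_2$ that have a different cell of $E_1$ in their row form the set

$$H=(\operatorname{dom}E_1\lhd(E_2\setminus E_1))\cup(\operatorname{dom}_2E_1\lhd E_2).$$

Those that have a different cell of $E_3$ in their column form

$$H'=((E_2\setminus E_3)\rhd\operatorname{ran}E_3)\cup(E_2\rhd\operatorname{ran}_2E_3).$$

So (3) is equivalent to $H\parallel H'$. ∎

### 4.2 Removing equalities between indexes and values

With feature $\mathsf X$, a RUQ can relate a cell $(x,y)$ to its mirror image $(y,x)$. We remove this possibility by folding the plane along the diagonal.

**Lemma 4.2.** *Every formula of $\mathcal L[(2,\{\mathsf X\})]$ can be translated in exponential time into a formula of $\mathcal L_0$ with the same spectrum.*

*Proof.* Put the formula in normal form. Represent each set variable $R$ by two variables

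$$R^+=\{(x,y)\in R\mid x\le y\},\qquad R^-=\{(y,x)\mid (x,y)\in R,\ x>y\}.$$

Add RUQ of depth one requiring $x\le y$ on $R^+$ and $x<y$ on $R^-$. Under these conditions the representation is bijective.

A $\mathit{un}$ constraint splits into two, and $|R|$ becomes $|R^+|+|R^-|$. A quantifier over $R$ splits into one over $R^+$ and one over $R^-$, with the two variables exchanged in the latter. Local atoms stay local and non-local equalities stay equalities. So the new formula is in the same fragment and has the same spectrum.

Now consider a pattern constraint (3) with $d=2$. Its cells satisfy $x_i\le y_i$, and $\pi$ decides the four equalities between a component of $e_1$ and a component of $e_2$.

*(a) $\pi$ contains $x_1=x_2$ or $y_1=y_2$.* Using this equality, we replace $x_1=y_2$ and $y_1=x_2$ by local atoms.

*(b) $\pi$ contains $x_1\ne x_2$, $y_1\ne y_2$ and, up to renaming, $y_1=x_2$.* These three literals are equivalent to $x_1<y_1=x_2<y_2$. If $\pi$ also contains $x_1=y_2$, then (3) is true. Otherwise (3) is equivalent to

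$$\operatorname{ran}(E_1[x<y])\parallel\operatorname{dom}(E_2[x<y]).$$

*(c) $\pi$ denies all four equalities.* Let $\rho(p,q)$ be the instance of (3) at $e_2=(p,q)$. Define $\Theta_k$ as in (4), but with recursive calls on $E[x\ne p\land y\ne p]$ and $E[x\ne q\land y\ne q]$. As before, (3) implies $\Theta_3(E_2)$.

For the converse, let $e_1\in E_1$ and $e_2\in E_2$ satisfy $\pi$, and descend while keeping $e_2\in E$. In each call, $p$ or $q$ is a component of $e_1$. We delete that integer, and $e_2$ survives. Three calls produce three different components of $e_1$, which is impossible. ∎

### 4.3 Boards

Let $\Phi$ be a conjunction in normal form. Add two fresh integer variables $\mathit{lo},\mathit{hi}$ to its parameters. In any solution we can choose them so that $[\mathit{lo},\mathit{hi}]$ contains all parameters and all components of cells.

A *case* orders the parameters, with ties allowed, so that $\mathit{lo}$ is least and $\mathit{hi}$ is greatest. It also says which gaps between consecutive values are empty. A case cuts $[\mathit{lo},\mathit{hi}]$ into nonempty *zones* $Z_1<\dots<Z_m$, namely the single parameter values and the nonempty gaps. The length of $Z_j$ is a linear term $\ell_j$. Let $\alpha$ be the conjunction of the integer constraints of $\Phi$ and those describing the case.

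A *colour* is a nonempty set $c$ of set variables such that, for each constraint $\mathit{un}(E,F,G)$, we have $G\in c$ iff $E\in c$ or $F\in c$. The colour of a cell records the sets that contain it.

**Definition 4.3 (Boards).** A *board* consists of a finite linear order $D$, a nondecreasing map $\zeta:D\to\{1,\dots,m\}$, and a partial map from $D^2$ to colours. The *label* of a cell $(x,y)$ of colour $c$ is $(c,\zeta(x),\zeta(y),\sigma)$, where $\sigma\in\{<,=,>\}$ is the relation of $x$ to $y$. We write $z_j=|\zeta^{-1}(j)|$, and $n_c$ for the number of cells of colour $c$.

In a given case, the label of a cell decides every local atom and membership in every set variable. Hence a RUQ can be evaluated on a board. A board is *legal* if it satisfies all the RUQ of $\Phi$.

**Lemma 4.4.** *An assignment to the integer variables of $\Phi$ extends to a solution iff there are a case, values of $\mathit{lo},\mathit{hi}$ and a legal board such that*

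$$\alpha\ \land\ \bigwedge_j z_j=\ell_j\ \land\bigwedge_{\mathit{size}(R,t)\text{ in }\Phi}\ \sum_{c\ni R}n_c=t .\tag{5}$$

*Proof.* A solution gives a board on $D=[\mathit{lo},\mathit{hi}]$. Conversely, if (5) holds, the order isomorphism from $D$ to $[\mathit{lo},\mathit{hi}]$ maps $\zeta^{-1}(j)$ onto $Z_j$. Interpret each $R$ as the set of cells whose colour contains $R$. The $\mathit{un}$ constraints hold by the definition of colours, the RUQ by legality, and the other constraints by (5). ∎

### 4.4 The counter machine

Assume that all the RUQ of $\Phi$ have kind $(2,\{\mathsf I\})$, and fix a case. A board is legal iff the RUQ hold on every set of at most two coloured cells. For one cell this depends only on its label, and we call the label *good* if they hold.

For two distinct cells, it depends only on their labels $a,b$ and on which of these *placements* applies:

- **row**: the cells are in the same row;
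- **column**: they are in the same column, and the $a$-cell is in an earlier row;
- **apart**: they are in different columns, and the $a$-cell is in an earlier row.

We call $(a,b)$ *compatible* for a placement if the RUQ hold. The order of the two columns is not needed, which allows us to store columns anonymously in counters.

The machine represents each element of $D$ by a *token* in a state $(j,\sigma,L,u)$. Here $j$ is a zone number, $\sigma\in\{<,=,>\}$ is the *status*, $L$ is a set of labels, and $u\in\{\mathit{free},\mathit{used}\}$. There is one counter for each token state. A token changes state by a decrement followed by an increment.

The control stores whether a row is open, a zone number $i$, a set $P$ of labels, and two maps $g,h$ from labels to $\{0,1,2\}$. Initially $i=1$ and $g=h=0$.

The machine first creates any number of tokens in states $(j,<,\emptyset,\mathit{free})$. It then repeats the following moves.

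- **Open** (no row is open). Choose a token with status $<$ and zone $j\ge i$. Give it status $=$, set $i:=j$ and $P:=\emptyset$, and open a row.
- **Write** (a row is open). Choose a token in a state $(j,\sigma,L,\mathit{free})$ and a colour $c$. Put $b=(c,i,j,\sigma)$. The move requires that:
  1. $b$ is good;
  2. $(a,b)$ is row-compatible for all $a\in P$;
  3. $(a,b)$ is column-compatible for all $a\in L$;
  4. $(a,b)$ is apart-compatible whenever $g(a)=2$, or $g(a)=1$ and $a\notin L$.

  If $b\notin L$, set $h(b):=\min(2,h(b)+1)$. Then add $b$ to $P$ and to $L$, and mark the token used.
- **Close** (a row is open). Change the token with status $=$ to status $>$, set $g:=h$, and close the row.
- **Release** (no row is open). Mark one used token free.

Finally, when no row is open, the machine may enter a last phase in which it only deletes tokens with status $>$. A run is *complete* if it ends in this phase with no tokens.

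No move is a zero test. In particular, the machine never checks that all tokens have been released. A token that remains used simply cannot be written.

## 5 THE SOLVER IS A DECISION PROCEDURE

### 5.1 Soundness and completeness

**Lemma 5.1.** *There is a legal board with counts $(z_j)$ and $(n_c)$ iff some complete run creates $z_j$ tokens of each zone $j$ and writes each colour $c$ exactly $n_c$ times.*

*Proof.* First ignore requirements 1–4. Give the tokens identities, choosing any token in the required state at each decrement. In a complete run, every token is opened and closed exactly once. Let $D$ be the set of tokens, in the order in which they are opened. Their zones are nondecreasing.

While $x$ is open, the status of a token $y$ is the relation of $x$ to $y$. A Write on $y$ then colours the cell $(x,y)$, and $b$ is the label of that cell. No token is released while a row is open, so no cell is written twice. Thus the run describes a board with the stated counts.

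Conversely, every board is described by such a run. Create one token for each element, write the rows in order, and release all used tokens after each row.

It remains to show that requirements 1–4 hold throughout a run iff its board is legal. Just before $(x,y)$ is written, induction on the run gives the following.

- $P$ is the set of labels already written in row $x$.
- The set $L$ of token $y$ is the set of labels in column $y$ in earlier rows. This uses the fact that $y$ has not yet been written in row $x$.
- $h(a)$ is the number of columns in which $a$ has been written, truncated at 2.
- $g(a)$ is the same number, counting earlier rows only.

Hence an earlier row has an $a$-cell outside column $y$ iff $g(a)=2$, or $g(a)=1$ and $a\notin L$. The requirements therefore say exactly that the new cell is good and compatible with every cell written before it. ∎

**Theorem 5.2 (Decidability).** *Given a formula of $\mathcal L_{\mathsf I}$, $\mathcal L_{\mathsf V}$ or $\mathcal L_{\mathsf X}$, one can compute in elementary time a machine without zero tests whose output is its spectrum. Hence satisfiability is decidable in Ackermannian time for each of these fragments.*

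*Proof.* By transposition and Lemmas 4.1 and 4.2, we may assume that all RUQ have kind $(2,\{\mathsf I\})$. Petri sets are closed under finite union, so it suffices to treat one conjunction in normal form and one case.

Split disequalities, write signed variables as differences, and add slack variables. This turns (5) into a finite union of systems of linear equations over $\mathbb N$. Their unknowns include the $z_j$, the $n_c$ and the spectrum variables $k_i$. Take one system and write each equation with nonnegative coefficients on both sides.

Extend the machine of Section 4.4 with one counter for each side of each equation, and load it first with the constant term of that side. To *increase an unknown* is to add its coefficients to these counters. Creating a token of zone $j$ increases $z_j$, and writing colour $c$ increases $n_c$. The other unknowns are increased by loops in the last phase. Increasing $k_i$ also increments the $i$th output counter. At the very end, the machine may repeatedly decrement the two counters of an equation together.

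All counters other than the outputs can be emptied iff the run is complete and all the equations hold. By Lemmas 4.4 and 5.1, the union of the outputs is the spectrum. The construction involves a fixed number of exponentials, and satisfiability is the case $r=0$. ∎

### 5.2 Complexity

The reduction can be reversed. The encoding below adapts those of [3] and [6, §5], which also match increments with later decrements.

**Lemma 5.3.** *The output of a counter machine is the spectrum of a formula of $\mathcal L[(3,\{\mathsf I\})]$, computable in polynomial time. If the machine has no zero tests, the formula is in $\mathcal L_0$.*

*Proof.* Add a state $q'$, an idle transition from $q_f$ to $q'$, and loops $\delta_1,\dots,\delta_r$ at $q'$ that decrement the output counters. Then $\vec k$ is an output iff some run from $(q_0,\vec 0)$ to $(q',\vec0)$ uses each $\delta_i$ exactly $k_i$ times.

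We describe a run of length $n\ge1$ by a partition of $[1,n]$ into sets $X_\delta$, one for each transition. Let $\mathit{In}_q$ and $\mathit{Out}_q$ be the unions of the $X_\delta$ over the transitions entering and leaving state $q$. Define $\mathit{Inc}_c$, $\mathit{Dec}_c$ and $\mathit{Zero}_c$ likewise for each counter $c$. For all $q$, $c$ and $i$, require

$$\begin{gathered}
\mathit{succ}(S,n),\qquad 1\in\mathit{Out}_{q_0},\qquad n\in\mathit{In}_{q'},\qquad\operatorname{ran}(\mathit{In}_q\lhd S)\subseteq\mathit{Out}_q,\\
\mathit{match}(M_c,\mathit{Inc}_c,\mathit{Dec}_c),\qquad |X_{\delta_i}|=k_i .
\end{gathered}$$

The first line says that the transitions form a path from $q_0$ to $q'$. The set $M_c$ exists iff every prefix has at least as many increments of $c$ as decrements, with equality at the end. For sufficiency, match the $j$th increment with the $j$th decrement. This proves the claim for machines without zero tests.

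At a position $p\in\mathit{Zero}_c$, the value of $c$ is the number of $(x,y)\in M_c$ with $x<p<y$. So the zero tests succeed iff, for every $c$,

$$\forall(x,y)\in M_c,\ (u,v)\in[1,n],\ (p,p')\in\mathit{Zero}_c:\ \lnot(y=v\land x<p\land p<u).$$

This RUQ has kind $(3,\{\mathsf I\})$. ∎

Depth one reduces to a known problem. A *prequadratic system* consists of linear constraints and inequalities $a\le bc$ between variables over $\mathbb N$. Its solvability is in NEXPTIME [10] and is NEXPTIME-hard [5, Theorem 2].

**Lemma 5.4.** *Satisfiability in $\mathcal L[(1,\emptyset)]$ is NEXPTIME-complete.*

*Proof.* For hardness, $a\le bc$ is expressed over $\mathbb N$ by

$$\mathit{size}(R,a)\land(\forall(x,y)\in R:1\le x\le b\land1\le y\le c).$$

For membership, pass to normal form and guess a conjunction and a case. A board is legal iff all its labels are good. Call the last three entries $(i,j,\sigma)$ of a label its *region*. The number of cells in a region is $\ell_i\ell_j$, $\ell_i(\ell_i-1)/2$, $\ell_i$ or $0$. Given multiplicities of the good labels are realized by a board iff their sum in each region is at most this number.

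These conditions and (5) involve the multiplicities only through polynomially many sums, one for each region and each set variable. By [9], a nonnegative integer combination of vectors in $\{0,1\}^w$ is such a combination of at most $2w\log_2(4w)$ of them. So we can guess polynomially many good labels and give all others multiplicity zero. After naming linear terms by variables, we are left with a prequadratic system of polynomial size. ∎

## 6 THE THREE FRAGMENTS ARE MAXIMAL

For $n\ge1$ and $a\ge0$, let $\mathit{shift}(F,n,a)$ say that $F=\{(x,x+a)\mid1\le x\le n\}$. This is the only increasing bijection from $[1,n]$ to $[a+1,a+n]$.

**Lemma 6.1.** *For positive integers $n,a,b$, we have $n=ab$ iff there are $F,B$ such that*

$$\mathit{shift}(F,n,a)\ \land\ \mathit{bij}(B,[1,n],[2,n+1])\ \land\ B\subseteq F\cup[1,n]\ \land\ |B\cap F|=b.\tag{6}$$

*Proof.* Assume (6). Since $B$ is a bijection between these intervals, $\sum_x(B(x)-x)=n$. Exactly $b$ summands equal $a$ and the others are zero, so $n=ab$.

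Conversely, let $n=ab$. Put $B(x)=x+a$ for $x\in\{1,1+a,\dots,1+(b-1)a\}$, and $B(x)=x$ for the other $x\in[1,n]$. Then (6) holds. ∎

**Lemma 6.2.** *The predicate $\mathit{shift}$ is definable in each of the following fragments:*

1. $\mathcal L[(2,\{f\}),(2,\{f'\})]$, *for distinct* $f,f'\in\{\mathsf I,\mathsf V,\mathsf X\}$;
2. $\mathcal L[(2,\{\mathsf O\})]$;
3. $\mathcal L[(3,\{\mathsf X\})]$;
4. $\mathcal L[(4,\emptyset)]$.

*Proof.* All these fragments contain $\mathcal L_0$, so we can require

$$\mathit{bij}(F,[1,n],[a+1,a+n])\ \land\ \mathit{bij}(G,[1,n-1],[a+2,a+n]).$$

In each case we add conditions that force $F$ to be increasing. All of them hold when $F(x)=x+a$ and $G(x)=x+a+1$.

(1) With $\mathsf I$ and $\mathsf V$, add

$$\begin{aligned}
&\forall(x,y)\in G,(u,v)\in F:\ y=v\Rightarrow x<u,\\
&\forall(x,y)\in F,(u,v)\in G:\ x=u\Rightarrow y<v.
\end{aligned}$$

By the first RUQ, Lemma 3.3 applies to $F^{-1}\circ G$, so $G(x)=F(x+1)$. The second then gives $F(x)<F(x+1)$.

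With $\mathsf I$ and $\mathsf X$, define $F^{-1}$ and $G^{-1}$ by (2), and replace the second RUQ by

$$\forall(x,y)\in F^{-1},(u,v)\in G^{-1}:\ y=v\Rightarrow x<u.$$

With $\mathsf V$ and $\mathsf X$, rewrite the first RUQ in the same way instead.

(2) An equality is a Boolean combination of two strict inequalities, so (2) is available. Add

$$\forall(x,y)\in F,(u,v)\in F^{-1}:\ x<v\Rightarrow y<u.$$

This says that $x<v$ implies $F(x)<F(v)$.

(3) Let $\mathit{comp}(R,T,G)$ be

$$\forall(x,y)\in R,(u,v)\in T,(p,q)\in G:\ (y=u\land x=p)\Rightarrow v=q .$$

Add $\mathit{succ}(S,a+n+1)\land\mathit{comp}(S,F,G)\land\mathit{comp}(F,S,G)$. Then $F(x+1)=G(x)=F(x)+1$ for $1\le x<n$.

(4) Proceed as in (3). In $\mathit{comp}$, add a fourth quantifier $(s,t)\in[1,a+n+1]$, and replace $y=u$ by $y=t\land s=u$. Since $s=t$ in this domain, the meaning is unchanged. ∎

**Theorem 6.3 (Classification).** *Let $\mathcal K$ be a nonempty set of kinds.*

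1. *If all kinds in $\mathcal K$ have depth one, satisfiability in $\mathcal L[\mathcal K]$ is NEXPTIME-complete.*
2. *If some kind has depth at least two and $\mathcal L[\mathcal K]$ is contained in $\mathcal L_{\mathsf I}$, $\mathcal L_{\mathsf V}$ or $\mathcal L_{\mathsf X}$, satisfiability is Ackermann-complete. The spectra are exactly the Petri sets.*
3. *Otherwise satisfiability is undecidable. The spectra are exactly the r.e. sets.*

*Proof.* Item 1 is Lemma 5.4. In item 2 the fragment contains $\mathcal L_0$, so Theorem 5.2 and Lemma 5.3 apply.

In item 3, at least one of the following holds:

- some kind has depth at least four;
- some kind of depth three has a feature;
- some kind of depth two has feature $\mathsf O$;
- two of $\mathsf I,\mathsf V,\mathsf X$ occur among the kinds of depth two.

So $\mathcal L[\mathcal K]$ contains $\mathcal L[(3,\{\mathsf I\})]$, its transpose, or a fragment of Lemma 6.2. In the first two cases, every r.e. set is a spectrum by Lemma 5.3.

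In the last case, Lemma 6.1 defines multiplication on $\mathbb N$, with zero factors handled by a disjunction. Every r.e. set is, effectively, a projection of the set of natural solutions of a polynomial equation [13]. It is therefore a spectrum.

Both translations are effective, so satisfiability is undecidable. Conversely, every spectrum is r.e., because assignments can be enumerated and checked. ∎

**Corollary 6.4.** *There is no primitive recursive function $f$ such that every satisfiable $\Phi\in\mathcal L_0$ has a solution using only integers of absolute value at most $f(|\Phi|)$.*

*Proof.* Exhaustive search would then decide an Ackermann-hard problem in primitive recursive time. ∎

**Remark 2 (Minimum solutions).** By Remark 1, item 3 contradicts the claim of [7] that $\mathcal L_{\mathsf{QA}}$ is decidable. The solver of [7, §4.3] minimizes the cardinalities under the constraints outside the RUQ, and tests only these minima. This is not enough. For

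$$\mathit{size}(R,m)\land0<m\land(\forall(x,y)\in R:0<x<m\land0<y<m),$$

the only minimum is $m=1$, whereas solutions exist exactly for $m\ge3$. Increasing a cardinality can also weaken the body of a RUQ, a possibility that the completeness proof in [7, §5.1] overlooks.

## 7 APPLICATION TO THE ARRAY PREDICATES

Users mostly nest quantifiers through predefined predicates. A *library formula* is built with $\land$ and $\lor$ from:

- constraints without interval terms;
- RUQ of depth one in which quantified variables are compared only with parameters;
- the predicates $\mathit{pfun}$, $\mathit{ipfun}$ and $\mathit{sorted}$.

Over integer pairs, every definition in [7, Table 1] is a library formula. This includes arrays, reads, updates, restriction to an interval and the hashtable operations. The verification conditions for binary search in [7, §7.1] become library formulas without $\mathit{ipfun}$ once negated RUQ are replaced by witnesses.

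**Theorem 7.1.** *Satisfiability is decidable for library formulas without $\mathit{sorted}$, and for library formulas without $\mathit{ipfun}$. It is undecidable when both predicates are allowed.*

*Proof.* Without $\mathit{sorted}$, a library formula is in $\mathcal L_0$.

With both predicates, we can write (6) as a library formula. A bijection between two intervals of length $n$ is specified by $\mathit{ipfun}$, size $n$ and bounds on the components. Adding $\mathit{sorted}$ gives $\mathit{shift}$, and the identity on $[1,n]$ is the shift by zero. Undecidability follows as in Theorem 6.3.

Now take a conjunction without $\mathit{ipfun}$ and put it in normal form. As there are no interval terms, this adds no comparison between two quantified variables. Consider a solution, with zones and colours as in Section 4.3. Let $U$ be the union of the sets constrained by $\mathit{pfun}$ or $\mathit{sorted}$. Each of these sets is a function, so the cells of $U$ in any one row have different colours.

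The *type* of a row $x$ consists of its zone and the set of pairs (colour of $(x,y)$, zone of $y$) for $(x,y)\in U$. The number of types is at most some $T$ computable from the formula. Choose one representative row for each type that occurs. Let $\varphi$ be the nondecreasing map from $[\mathit{lo},\mathit{hi}]$ to the representatives that gives each representative as many preimages as there are rows of its type. This map preserves zones.

Build a new assignment by copying into each row $x$ the cells of $U$ from row $\varphi(x)$, with their columns and colours. Every rectangle $Z_i\times Z_j$ then has as many cells of $U$ of each colour as before. So there is room in it for its other coloured cells, which we place arbitrarily.

All sizes, $\mathit{un}$ constraints and RUQ of depth one are preserved. Functions remain functions. Sorted sets remain sorted because $\varphi$ is nondecreasing. Moreover, each of these functions is constant or undefined on each of the at most $T$ intervals $\varphi^{-1}(x)$.

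We may therefore replace each $\mathit{pfun}(R)$ by

$$k_0\le\dots\le k_T\ \land\ \Big(\forall(x,y)\in R:\ \bigvee_{j=1}^T(k_{j-1}<x\le k_j\land y=v_j)\Big),$$

with fresh $k_j,v_j$. For $\mathit{sorted}(R)$ we use the same formula together with $v_1\le\dots\le v_T$. These formulas imply the predicates they replace, and the new assignment extends to satisfy them. The result is an equisatisfiable formula of depth one, so Lemma 5.4 applies. ∎

## 8 DISCUSSION AND RELATED WORK

The language and the encoding of arrays are due to Cristiá and Rossi [7]. They take as a reference the array property fragment of Bradley, Manna and Sipma [4]. That fragment expresses sortedness, but has neither cardinalities nor strict comparisons between quantified indexes. Alberti, Ghilardi and Pagani [1] count the indexes that satisfy a condition, looking at one position at a time. Our fragments combine counting with conditions relating two or three cells, so they express injectivity and the number of distinct values of an array.

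The closest techniques come from two-variable logic. Bojańczyk et al. [3] relate two-variable logic on data words to Petri net reachability. The idea of keeping data values as anonymous tokens in counters comes from that work. A data word has one value at each position, and values are unrelated to positions. In our setting a row may hold any number of values, each value can be compared with its own index, and the cells are counted. The status and the used mark of a token handle these differences.

Charatonik and Witkowski [6] show that finite satisfiability of two-variable logic with counting and one linear order is equivalent to Petri net reachability. Our definition of the successor follows their Lemma 3.1. Their logic has no linear constraints on the sizes of binary relations. It would become undecidable with them, since it can state $R=X\times Y$ and hence $|R|=|X|\cdot|Y|$. Theorem 5.2 shows that such constraints can coexist with order when quantification is suitably restricted. It also covers conditions such as (1) and those of Lemma 4.1, which involve three or more integers. The incompatibility of $\mathsf I$ and $\mathsf V$ parallels the undecidability results for two orders in [6] and for two total preorders in [16].

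Benedikt, Lu, Perry and Tan [2] decide a guarded two-variable logic with linear constraints on numbers of neighbours and, separately, on numbers of elements. Their logic has no order and does not count pairs globally. Our syntax, in turn, has no linear constraints on individual rows.

For depth one, the hard work is in the results on prequadratic systems by Givan et al. [10] and Cantone [5]; Lemma 5.4 only translates to and from these systems. The tree of representatives in (4) is a logical version of the representative sets of Monien [15].

To our knowledge, neither the decidability of the three fragments nor the classification has appeared before.

## 9 FINAL REMARKS

For sets of integer pairs with cardinality, the fragments defined by depth and comparisons have exactly three maximal decidable members. They express more relational operators than expected, and deciding them is equivalent to Petri net reachability. The quantifier defining sortedness lies outside all three, but the library predicates can still be decided with it if injectivity is left out.

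We have not implemented the solver, and Corollary 6.4 shows that a complete implementation cannot rest on a search for small solutions. The lower bound for $\mathcal L_0$ uses the comparison $x<y$ inside a pair. The exact complexity without that comparison remains to be determined, as does the extension of the decidability results to nested sets.

## REFERENCES

[1] F. Alberti, S. Ghilardi and E. Pagani. Cardinality constraints for arrays (decidability results and applications). *Formal Methods in System Design* 51, 2017.

[2] M. Benedikt, C.-H. Lu, A. Perry and T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

[3] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick and L. Segoufin. Two-variable logic on data words. *ACM Transactions on Computational Logic* 12(4), 2011.

[4] A. R. Bradley, Z. Manna and H. B. Sipma. What's decidable about arrays? *VMCAI*, 2006.

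[5] D. Cantone. Prequadratic Diophantine satisfiability is NEXPTIME-complete. arXiv:2612.34346, 2026.

[6] W. Charatonik and P. Witkowski. Two-variable logic with counting and a linear order. *Logical Methods in Computer Science* 12(2), 2016.

[7] M. Cristiá and G. Rossi. Encoding and reasoning about arrays in constraint logic programming with sets. arXiv:2508.11447, 2025.

[8] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.

[9] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.

[10] R. Givan, D. McAllester, C. Witty and D. Kozen. Tarskian set constraints. *Information and Computation* 174, 2002.

[11] J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS*, 2021.

[12] J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS*, 2019.

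[13] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[16] T. Schwentick and T. Zeume. Two-variable logic with two order relations. *Logical Methods in Computer Science* 8(1), 2012.
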